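# Recovering the Common Prior from the Inconsistent Beliefs of Risk-Revising Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse players who share a prior and revise their risk preferences time-consistently may act as if their beliefs were inconsistent. We study the inverse problem, for law-invariant coherent risk measures and for beliefs and priors with positive densities. When types range over cubes and equilibrium losses are generic smooth functions, the beliefs and losses of a single equilibrium determine the common prior and every player's risk weights. They determine the entire ex ante risk measures if these are spectral. For such losses, the smooth belief systems that can be explained in this way are nowhere dense. For two players with scalar types and any smooth losses in general position, the priors that fit the beliefs lie in an exponential family of dimension at most three, and three is attained. For generic losses of this kind, recovery is stable on finite grids of types. Away from the boundary and from extreme losses, the error is linear in the mesh and in the error of the beliefs, provided the true log risk weights are Lipschitz in the loss. This rate cannot be improved in general. We also characterize the belief systems of a finite game that risk revision can reconcile with a common prior.

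**Keywords:** Risk-revising players · Common prior · Inconsistent beliefs · Recovery · Web geometry

## 1 Introduction

The ex ante formulation of a game with incomplete information rests on a common prior [1]. For risk-neutral players, the content of this assumption is well understood. Interim beliefs come from a common prior exactly when they admit no mutually agreeable bet [2, 3, 4], a condition that can also be expressed by equations along cycles of type profiles [5]. If the beliefs have full support, the prior is unique. Games without a common prior can still be analyzed [6], but they lack an initial move by Nature.

Risk aversion complicates this picture. The odds at which a player accepts small bets are a product of probabilities and risk weights, and the two factors cannot in general be separated [7]. Players with a common prior can therefore appear to disagree. Nau [8] used the distinction between true and risk-adjusted probabilities to question the usual interpretation of the common prior assumption. Known methods for separating the factors require additional structure. Ross [9] recovers probabilities from state prices in a Markov model with a transition-independent pricing kernel, a restriction examined in [10]. In first-price auctions, risk aversion is identified from exogenous variation across auctions [11].

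Liu [12] recently introduced risk-revising players, who hold coherent risk measures ex ante and adjust them to private information in the manner of Pflug and Pichler [13]. Other risk-averse Bayesian games are studied in [14]. Liu proposed using risk aversion to *commonize* inconsistent beliefs, that is, to represent them as risk-adjusted beliefs under a common prior. Theorem 5 of [12] gives such a representation for every belief system of a finite game, and any prior with full support will do. The construction assigns a separate risk measure to each type. These measures need not be law-invariant or be revisions of one ex ante preference. How to select the prior and the risk measures is left open there.

We answer this question for players who have one law-invariant ex ante preference each. With a continuum of types and generic smooth losses, there is nothing to select. A commonization rarely exists, and when it does, its prior and risk weights are unique (Theorem 3). Thus the pattern of disagreement in one equilibrium reveals both the prior and, within the spectral class, each player's risk measure. No parametric form, independence of types, or variation across games is assumed.

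The key case is that of two players with scalar types. The two types and the two losses define four families of level curves in the square, which form a *web*. We show that two commonizations differ by an abelian relation of this web. A classical bound of Bol [15, 16] then leaves at most three free parameters whenever the losses are in general position (Theorem 2). Web geometry entered utility theory through Debreu's work on additive representations [17]. We are not aware of an earlier use of it for recovering priors.

In a finite game, exact recovery generally fails. We characterize existence by linear inequalities in the logarithms of the beliefs (Theorem 1). For two players with generic smooth losses and Lipschitz log risk weights, we then prove that recovery holds in the interior of a grid of types up to an error proportional to the mesh (Theorem 4). The competing commonization in this estimate is subject to no regularity assumption.

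Section 2 defines commonization and explains its behavioral meaning. Section 3 treats existence and recovery. Section 4 treats finite grids and errors in beliefs. Section 5 gives examples, and Section 6 concludes.

## 2 Game model

### 2.1 Beliefs, losses and risk preferences

There are $I\ge2$ players, who minimize bounded losses. The type spaces $T_i$ are either all finite or all cubes $[0,1]^{d_i}$ with $d_i\ge1$. Let $T=\prod_iT_i$. Densities refer to counting measure or Lebesgue measure, and identities between them hold almost everywhere.

A *belief system* $b$ gives each type a positive probability density $b_i(t)=b_i(t_{-i}\mid t_i)$. It need not be consistent. Fix a Bayesian Nash equilibrium $\beta$ of risk-neutral players with these beliefs. Let $L^i(t)$ be the equilibrium loss of player $i$ at the profile $t$, averaged over mixed actions as in [12].

Only $b$ and $L=(L^1,\dots,L^I)$ will matter. Adding a function of $t$ to a player's loss function preserves the equilibrium and adds that function to $L^i$. Every perturbation of $L$ therefore comes from a perturbation of the game.

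A *prior* $P$ has a positive density $p$ on $T$, and $\mathbb E$ denotes expectation under $P$. A *risk measure* means a law-invariant coherent risk measure on a standard atomless probability space. It is a function of the loss distribution and can be evaluated under any prior. This convention matters because law invariance within a finite space is vacuous for most priors.

**Lemma 1.** ([18]; [19, Section 4.5]). *If $X,X'$ are bounded and $\mathbb E\psi(X')\le\mathbb E\psi(X)$ for every convex $\psi$, then $\rho(X')\le\rho(X)$ for every risk measure $\rho$.*

Write $q_X$ for the quantile function of $X$. A risk measure is *spectral* if
$$\rho(X)=\int_0^1\sigma(u)q_X(u)\,du$$
for a nondecreasing probability density $\sigma$, called its spectrum.

The *dual set* of $\rho$ consists of the $Z\ge0$ with $\mathbb EZ=1$ and $\mathbb E[ZX]\le\rho(X)$ for all bounded $X$ on $T$. Such a $Z$ is *optimal* at $L^i$ if $\mathbb E[ZL^i]=\rho(L^i)$.

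### 2.2 Commonization by risk-revising players

Risk revision splits an optimal ex ante density $Z^i$ into two factors [12, 13]. The first is the weight $Z^i(t_i)=\mathbb E[Z^i\mid t_i]$ of the observed type. The second, $Z^i/Z^i(t_i)$, adjusts that type's conditional probabilities. We ask that the adjusted probabilities be the given beliefs.

**Definition 1.** (Commonization). A commonization of $b$ at the losses $L$ consists of a prior $p$, risk measures $\rho^i$, and densities $Z^i$ optimal for $\rho^i$ at $L^i$, such that
$$p(t)Z^i(t)=\lambda_i(t_i)\,b_i(t),\qquad i=1,\dots,I, \tag{1}$$
for some positive functions $\lambda_i$. We call the $Z^i$ its *risk weights*.

Positivity of $\lambda_i$ says that $Z^i(t_i)>0$, as is also required in Theorem 4 of [12]. The definition has a behavioral meaning that does not depend on a revision rule.

**Proposition 1.** *Under a commonization,*
$$\rho^i(L^i+Y)\ge\rho^i(L^i)\quad\text{for all bounded $Y$ with }\mathbb E_{b_i}[Y\mid t_i]\ge0\text{ a.e.} \tag{2}$$
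*In particular, $\beta$ is an ex ante risk-averse Nash equilibrium. Conversely, suppose that (2) holds and the dual set of $\rho^i$ is weakly compact, as it is for finite $T$ or spectral $\rho^i$. Then some optimal density satisfies (1) with $\lambda_i\ge0$.*

*Proof.* By (1), $\mathbb E[Z^iY]\ge0$ for such $Y$. Hence $\rho^i(L^i+Y)\ge\mathbb E[Z^i(L^i+Y)]\ge\rho^i(L^i)$. Every deviation from $\beta$ changes the loss by such a $Y$.

For the converse, apply the minimax theorem [20] to $\mathbb E[Z(L^i+Y)]$, with $Z$ in the dual set and $Y$ in the subspace where $\mathbb E_{b_i}[Y\mid t_i]=0$. It gives a $Z$ for which this expression is at least $\rho^i(L^i)$ on the whole subspace. So $Z$ is optimal and annihilates the subspace. Taking $Y=X-\mathbb E_{b_i}[X\mid t_i]$ for arbitrary bounded $X$ gives (1), with $\lambda_i$ the marginal density of $pZ$. ∎

Condition (2) says that the equilibrium survives when each player may also place any bet that is fair at her own beliefs.

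Call $Z$ and $X$ *comonotone* if the support of their joint law contains no two points with $(z-z')(x-x')<0$. For continuous $L^i$ on a cube, let $J_i$ be the interior of its range. The next lemma is a version of a familiar fact about state prices [21].

**Lemma 2.** *A density $Z\ge0$ with $\mathbb EZ=1$ is optimal at $L^i$ for some risk measure if and only if it is comonotone with $L^i$. The risk measure can then be chosen spectral.*

*Suppose also that $T$ is a cube, $L^i$ is continuous with null level sets, and the optimal density $Z$ is positive. Then $Z=\exp f_i(L^i)$ for a nondecreasing $f_i:J_i\to\mathbb R$. Exactly one spectral risk measure makes $Z$ optimal, and its spectrum is $q_Z$.*

*Proof.* If comonotonicity fails, there are events $A,A'$ of positive probability with $\inf_AL^i>\sup_{A'}L^i$ and $\sup_AZ<\inf_{A'}Z$. Put
$$X=L^i-\eta\Big(\frac{\mathbf 1_A}{P(A)}-\frac{\mathbf 1_{A'}}{P(A')}\Big).$$
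For small $\eta>0$, some $c$ satisfies $X>c$ on $A$ and $X<c$ on $A'$. For convex $\psi$ we then have $\psi(L^i)-\psi(X)\ge\psi'_+(c)(L^i-X)$, and the right side has mean zero. Lemma 1 gives $\rho(X)\le\rho(L^i)$. Since $\mathbb E[ZX]>\mathbb E[ZL^i]$, the density $Z$ is not optimal.

Conversely, the Hardy–Littlewood inequality $\mathbb E[ZX]\le\int q_Zq_X$ is an equality for comonotone pairs. So the spectrum $q_Z$ makes $Z$ optimal.

Under the additional assumptions, the law of $L^i$ is atomless with support $\overline{J_i}$. Comonotonicity then makes $Z$ a nondecreasing function of $L^i$, finite and positive on $J_i$. Suppose that the spectrum $\sigma$ makes $Z$ optimal. Testing the dual inequality on indicators gives $D(u):=\int_u^1(\sigma-q_Z)\ge0$, with $D(0)=D(1)=0$. Optimality and integration by parts give $\int D\,dq_{L^i}=0$. Since $q_{L^i}$ is strictly increasing, $D=0$. ∎

**Connection to existing notions.** A commonization also supplies interim preferences. Give type $t_i$ the spectral risk measure whose spectrum is the conditional quantile function of $Z^i/Z^i(t_i)$. By Lemma 2, the belief $b_i(\cdot\mid t_i)$ is an optimal dual measure for that type, so $\beta$ is an interim equilibrium. The interim risks of $L^i$, weighted by $Z^i(t_i)$, average to $\rho^i(L^i)$.

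The construction in [12] asks only that each belief be an optimal dual measure for some interim preference. This is much weaker, even under law invariance. Take two players with scalar types and smooth beliefs, and suppose each loss is strictly increasing in the opponent's type. Let $\psi$ be any smooth function and put $p\propto\exp(\psi-\kappa t_1-\kappa t_2)$. For large $\kappa$, the ratio $b_i/p$ increases in the opponent's type, and Lemma 2 applies to every type separately. So all these beliefs are represented, each by an infinite-dimensional family of priors. The restrictions found below come from the requirement that all types of a player revise the same ex ante preference.

## 3 Commonization analysis

### 3.1 Existence in finite games

Call $A\subset T$ an *upper set* for player $i$ if $t\in A$ and $L^i(t')>L^i(t)$ imply $t'\in A$.

**Theorem 1.** (Existence). *Let $T$ be finite.*

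*(i) A belief system $b$ has a commonization at $L$ if and only if*
$$\sum_i\sum_tm_i(t)\log b_i(t)\ge0$$
*for all signed measures $m_1,\dots,m_I$ on $T$ such that $\sum_im_i=0$, each $m_i$ has zero marginal on $T_i$, and $m_i(A)\ge0$ for every upper set $A$ of player $i$.*

*(ii) Every belief system has a commonization at $L$ if and only if there are functions $w$ on $T$ and $u_i$ on $T_i$ such that, for all $i,t,t'$,*
$$L^i(t)>L^i(t')\ \Longrightarrow\ w(t)+u_i(t_i)>w(t')+u_i(t_i').$$

*Proof.* Let $\mathcal C_i$ be the cone of functions comonotone with $L^i$. It is generated by the constants and the indicators of upper sets. Since $p$ and $Z^i$ can be normalized afterwards, Lemma 2 shows that a commonization exists exactly when $(\log b_i)_i$ belongs to the polyhedral cone
$$\mathcal K=\{(w+u_i+F_i)_i:\ w\in\mathbb R^T,\ u_i\in\mathbb R^{T_i},\ F_i\in\mathcal C_i\}.$$
The conditions on $(m_i)$ describe the dual cone of $\mathcal K$. Farkas' lemma proves (i).

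Every tuple of functions becomes a tuple of log beliefs after suitable functions $u_i$ are added. Thus all beliefs have commonizations exactly when $\mathcal K$ is the whole space. The condition in (ii) places $(w+u_i)_i$ in the interior of $\prod_i\mathcal C_i$, so that $\mathcal K$ contains a neighborhood of zero and is the whole space. Conversely, if $\mathcal K$ is the whole space, write $-L^i=w+u_i+F_i$. Then $-w-u_i=L^i+F_i$ has the required strict ordering. ∎

### 3.2 Recovery in two-player games

In this subsection $I=2$, $T_1=T_2=[0,1]$, and the losses are smooth on the closed square. Let $Q=(0,1)^2$ and
$$\varphi_1=L^1,\qquad\varphi_2=L^2,\qquad\varphi_3=t_1,\qquad\varphi_4=t_2.$$
Let $J_k$ be the interior of the range of $\varphi_k$. Let $Q^\circ$ be the set of points of $Q$ at which neither loss attains its maximum or minimum.

A point of $Q$ is *regular* if the four differentials $d\varphi_k$ are nonzero there, and *transversal* if they are pairwise independent. Regular points belong to $Q^\circ$.

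**Definition 2.** (General position). The losses are in general position if each has countably many critical points in $Q$, and every set $\{t\in Q:\varphi_k(t)=a,\ \varphi_l(t)=a'\}$ with $k\ne l$ is countable.

**Definition 3.** (Rank). A *relation* is a tuple of smooth functions $h_k:J_k\to\mathbb R$ such that $\sum_kh_k(\varphi_k)$ is constant on $Q^\circ$. The rank $\operatorname{rk}L$ is the dimension of the space of relations modulo constant tuples. The losses are *rigid* if they are in general position and have rank zero.

These are the abelian relations of web geometry. They enter because (1) and Lemma 2 give
$$\log\frac{b_1}{b_2}=f_1(L^1)-f_2(L^2)-\log\lambda_1(t_1)+\log\lambda_2(t_2). \tag{3}$$
We need three lemmas on this equation. The first passes from local to global information, even where level curves are tangent.

**Lemma 3.** *Let $L$ be in general position.*

*(i) Transversal points form a dense open set. For each $k$ and $a\in J_k$, the level $\{\varphi_k=a\}$ contains a point of $Q$ at which $d\varphi_k$ is independent of each of the other three differentials.*

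*(ii) Let $U_k\subset J_k$ be open, and suppose that some $t^0\in Q$ has $\varphi_k(t^0)\in U_k$ for all $k$. Suppose that, at every regular point, any three of the conditions $\varphi_k(t)\in U_k$ imply the fourth. Then $U_k=J_k$ for all $k$.*

*Proof.* We use the fact that removing a countable set leaves $Q$ connected.

(i) The level $\{\varphi_k=a\}$ disconnects $Q$. It is therefore uncountable and contains a regular point, and hence a smooth arc. No other $\varphi_l$ is constant on a subarc. So the three derivatives along the arc are nonzero on a dense open part of it. Applied to the arcs through all regular points, this argument also shows that each open set $\{d\varphi_k\wedge d\varphi_l\ne0\}$ is dense.

(ii) Let $V_k$ be the component of $U_k$ containing $\varphi_k(t^0)$, and let $W=\{t\in Q:\varphi_k(t)\in V_k\text{ for all }k\}$. Let $N$ consist of the nonregular points and the points at which two of the $\varphi_k$ are at endpoints of their intervals $V_k$. The set $N$ is countable.

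At a point of $Q\setminus N$ in the closure of $W$, at least three conditions $\varphi_k(t)\in V_k$ hold. The remaining value lies in $U_k\cap\overline{V_k}=V_k$. Thus $W\setminus N$ is nonempty, open and closed in $Q\setminus N$, and so equals it. Since this set is dense, $J_k\subset\overline{V_k}$. Hence $V_k=J_k$. ∎

The second lemma uses an averaging device that is standard for functional equations [22].

**Lemma 4.** *Let $L$ be in general position and let $R$ be smooth on $Q$. Suppose that $\sum_kh_k(\varphi_k)=R$ almost everywhere, where the $h_k:J_k\to\mathbb R$ are measurable and $h_1,h_2$ are locally bounded. Then each $h_k$ has a smooth version, and these versions satisfy the identity everywhere on $Q^\circ$.*

*Proof.* On a small box around a regular point, $h_3(t_1)+h_4(t_2)$ is essentially bounded. Every horizontal or vertical line through $Q$ contains a regular point. By Fubini's theorem, $h_3$ and $h_4$ are locally essentially bounded.

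Fix $k$ and $a^0\in J_k$. Near the point given by Lemma 3(i), choose coordinates $(a,s)$ with $a=\varphi_k$ and $\partial_s\varphi_l\neq0$ for $l\ne k$. Let $\chi\ge0$ be smooth, with small support and integral one. Substituting $c=\varphi_l(a,s)$ gives
$$(S_lh)(a):=\int h(\varphi_l(a,s))\chi(s)\,ds=\int h(c)\,\Gamma_l(a,c)\,dc. \tag{4}$$
For $a$ near $a^0$, the kernel $\Gamma_l$ is smooth and vanishes for $c$ outside a compact subset of $J_l$. Hence $S_lh_l$ is smooth. Averaging the identity yields
$$h_k(a)=\int R(a,s)\chi(s)\,ds-\sum_{l\ne k}(S_lh_l)(a)$$
for almost every $a$ near $a^0$, and the right side is smooth.

Almost every point is regular, so preimages of null sets under $\varphi_k$ are null. The smooth versions therefore satisfy the identity almost everywhere, and by continuity everywhere on $Q^\circ$. ∎

The local part of the third lemma is Bol's bound [15, 16]. We include its short proof.

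**Lemma 5.** *Let $L$ be in general position. Then $\operatorname{rk}L\le3$. A relation is constant if $h_k'(\varphi_k(t))=h_k''(\varphi_k(t))=0$ for $k=1,2$ at one transversal point $t$.*

*Proof.* Let $\xi(t)\in\mathbb R^8$ collect the values $h_k'(\varphi_k(t))$ and $h_k''(\varphi_k(t))$. Differentiating the relation $n$ times expresses
$$\sum_kh_k^{(n)}(\varphi_k)\,(d\varphi_k)^{\otimes n}$$
linearly in the derivatives of orders $1,\dots,n-1$. At a transversal point the four tensors $(d\varphi_k)^{\otimes n}$ have rank $\min(n+1,4)$, by the Vandermonde determinant. The cases $n=1,2$ confine $\xi(t)$ to a space of dimension $2+1=3$. They also show that $\xi(t)=0$ under the condition in the lemma.

The case $n=3$ expresses all four third derivatives linearly in $\xi$, with smooth coefficients. Along segments near $t$, therefore, $\xi$ solves a homogeneous linear differential equation. If $\xi(t)=0$, then $\xi$ vanishes near $t$.

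In that case let $U_k$ be the interior of $\{h_k'=0\}$. If three terms of the relation are constant near a regular point, so is the fourth, and the corresponding $\varphi_k$ is an open map there. Lemma 3(ii) shows that every $h_k$ is constant. Thus $h\mapsto\xi(t)$ is injective modulo constants. ∎

**Theorem 2.** (Recovery up to three parameters). *Consider two players with types in $[0,1]$ and smooth losses in general position.*

*(i) The priors of all commonizations of a given belief system lie in one exponential family of dimension $\operatorname{rk}L\le3$. For suitable beliefs, they include an open set of its parameters.*

*(ii) If $L$ is rigid, any two commonizations of the same beliefs have the same prior and the same risk weights. If both use spectral risk measures, these coincide as well.*

*(iii) There are $25$ points, depending only on $L$, at which the values of $\partial_1\partial_2\log(b_1/b_2)$ satisfy five fixed independent linear equations whenever $b$ is smooth and has a commonization. Such beliefs are nowhere dense among smooth belief systems in the $C^\infty$ topology.*

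*Proof.* Mark a second commonization with tildes, and put $w=\log(\tilde p/p)$. By (1) and Lemma 2,
$$w=h_1(L^1)+h_3(t_1)=-h_2(L^2)-h_4(t_2), \tag{5}$$
where
$$h_1=f_1-\tilde f_1,\quad h_2=\tilde f_2-f_2,\quad h_3=\log(\tilde\lambda_1/\lambda_1),\quad h_4=\log(\lambda_2/\tilde\lambda_2).$$
Monotone functions are locally bounded, so Lemma 4 makes $h$ a relation.

The linear map $h\mapsto w$ is injective modulo constants. Indeed, if $w$ is constant, differentiating (5) gives $h_k'(\varphi_k)=0$ on the dense set of transversal points. With Lemma 5, this proves the first assertion of (i).

For the second assertion, choose a basis of relations, each with sum zero. Let $h^\theta$ be their combination with coefficients $\theta\in[-1,1]^{\operatorname{rk}L}$, and define $w^\theta$ by (5). Choose $f_i$ with $f_i'\ge\sup_\theta|(h_i^\theta)'|$, and set
$$p_\theta\propto pe^{w^\theta},\qquad Z^1_\theta\propto e^{(f_1-h_1^\theta)(L^1)},\qquad Z^2_\theta\propto e^{(f_2+h_2^\theta)(L^2)}.$$
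The exponentials are bounded in $\theta$ at each point of $Q^\circ$. We can therefore choose $p>0$ so that all $p_\theta$ and $p_\theta Z_\theta^i$ are integrable. Each $Z_\theta^i$ is comonotone with $L^i$. By (5), the product $p_\theta Z_\theta^i$ varies with $\theta$ only through a factor depending on $t_i$. Lemma 2 shows that all these priors commonize the same beliefs.

If $L$ is rigid, the functions $h_k$ and $w$ are constant. Normalization gives $\tilde p=p$ and $\tilde Z^i=Z^i$. The last assertion of Lemma 2 completes (ii).

For (iii), choose an open set of transversal points that $L$ maps diffeomorphically onto a rectangle. Choose an $n\times n$ grid $(a_j,a'_l)$ in the rectangle, and let $t^{jl}$ be the corresponding points. If $b$ is smooth, Lemma 4 applied to (3) makes $f_1,f_2$ smooth. At $t^{jl}$ we obtain
$$\begin{aligned}
\partial_1\partial_2\log\frac{b_1}{b_2}
={}&f_1''(a_j)\,\partial_1L^1\,\partial_2L^1+f_1'(a_j)\,\partial_1\partial_2L^1\\
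&-f_2''(a'_l)\,\partial_1L^2\,\partial_2L^2-f_2'(a'_l)\,\partial_1\partial_2L^2.
\end{aligned} \tag{6}$$
These are $n^2$ equations in $4n$ unknowns. For $n=5$, the vector of left sides lies in a fixed subspace of codimension at least five. This is a closed condition on $b$. It can be violated by multiplying $b_1$ by a smooth function arbitrarily close to one and renormalizing, since renormalization does not affect the mixed derivative. ∎

Harsanyi consistency requires $\partial_1\partial_2\log(b_1/b_2)=0$. Part (iii) shows that equality restrictions remain when both risk measures are unknown. Parts (i) and (ii) require no continuity of the beliefs or the prior.

### 3.3 Recovery in generic games

We use Thom's transversality theorem [23, Chapter II]: the smooth maps whose jet extensions are transverse to a given submanifold of a jet space form a residual set. For such a map, the preimage of the submanifold has the same codimension. It is empty if this codimension exceeds the dimension of the domain.

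**Theorem 3.** (Generic recovery). *Let $I\ge2$ and $T_i=[0,1]^{d_i}$ with $d_i\ge1$. For every $L$ in a residual subset of $C^\infty(T,\mathbb R^I)$, the following hold.*

*(i) Any two commonizations of the same belief system have the same prior and the same risk weights. If both use spectral risk measures, these coincide.*

*(ii) The smooth belief systems that have a commonization are nowhere dense in the $C^\infty$ topology.*

*For two players with scalar types, the rigid losses form such a residual set.*

*Proof.* We begin with two players and scalar types.

*Step 1: general position is generic.* Let $V=\partial_2L^1\,\partial_1-\partial_1L^1\,\partial_2$, a vector field tangent to the levels of $L^1$. Each of the conditions
$$\partial_jL^i=\partial_j^2L^i=\partial_j^3L^i=0\qquad(i,j\in\{1,2\})$$
and
$$V\ne0,\qquad VL^2=V^2L^2=V^3L^2=0$$
defines a submanifold of codimension three in the space of $3$-jets. Generically none of them occurs in $Q$, and both losses have only nondegenerate critical points. Away from these countably many points, the intersections of levels in Definition 2 are then discrete. This proves general position.

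*Step 2: rank zero is generic.* Take $n=4$ in (6), so that the coefficient matrix is $16\times16$. Consider the property that this matrix is invertible for some choice of sixteen transversal points $t^{jl}$ with $L(t^{jl})=(a_j,a_l')$. By the inverse function theorem, this property is open in $L$.

To prove density, start from losses in general position and fix the sixteen points. Using bump functions, vary the first and second derivatives of $L$ independently at these points while keeping its values fixed. The determinant is a polynomial in the parameters of this variation, and the four coefficients in each equation can be given arbitrary values.

Assign equation $(j,l)$ to one of $f_1'(a_j),f_1''(a_j)$ if $j+l$ is even, and to one of $f_2'(a_l'),f_2''(a_l')$ if $j+l$ is odd. Each row of the grid has two even cells and each column has two odd cells, so the assignment can be made bijective. Setting the assigned coefficients to one and the others to zero gives a permutation matrix. The polynomial is therefore nonzero, and arbitrarily small variations make the matrix invertible.

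For a relation $h$, the functions $f_1=h_1$ and $f_2=-h_2$ solve (6) with left side zero. If the matrix is invertible, their first two derivatives vanish at the grid values. Lemma 5 makes the relation constant. Thus rigid losses are residual, and Theorem 2 settles this case.

*Step 3: any number of players and any dimensions.* For $i\ne j$, define a *slice* by letting the first coordinates of $t_i$ and $t_j$ vary and fixing all other coordinates at rational values in $(0,1)$. Restriction of $(L^i,L^j)$ to a slice is a continuous open surjection onto $C^\infty([0,1]^2,\mathbb R^2)$. There are countably many slices, so generically all these restrictions are rigid.

Generically, also, the set $N_{ij}$ on which the derivatives of $L^i$ in both slice directions vanish is a closed submanifold of codimension two in the open cube. Its complement is connected and dense. The level sets of $L^i$ are then null, so Lemma 2 applies. Moreover, every $a\in J_i$ is attained outside $N_{ij}$. It therefore lies in the interior of the range of $L^i$ on some slice.

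Given two commonizations, put $g_i=\tilde f_i-f_i$. By (1), the function $G=g_i(L^i)-g_j(L^j)$ is almost everywhere a function of $t_i$ plus a function of $t_j$. Its alternating sum over the corners of a rectangle parallel to the slices thus vanishes for almost every rectangle. Consequently it vanishes for every rectangle at whose corners $G$ is continuous.

Since $g_i,g_j$ have countably many discontinuities, this includes almost every rectangle in each slice. By Fubini's theorem, $G$ is almost everywhere additively separable on each slice. Lemma 4 and rigidity show that $g_i$ is almost everywhere constant on the interior of the range of $L^i$ on that slice. These intervals cover $J_i$, so $g_i$ is almost everywhere constant.

It follows from (1) that $\tilde p/p$ depends only on $t_i$, for every $i$. Hence $\tilde p=p$ and $\tilde Z^i=Z^i$. Lemma 2 identifies the spectra, proving (i).

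For (ii), apply the same rectangle argument to $f_1(L^1)-f_2(L^2)-\log(b_1/b_2)$. It gives an identity of the form (3) on a slice, where the proof of Theorem 2(iii) applies. ∎

One player's beliefs leave the functions $f_i$ and $\lambda_i$ in (1) essentially unrestricted. Recovery is possible because different players distort the same prior along different families of level sets.

## 4 Effects of finite type spaces

### 4.1 Stability of recovery

In a finite game, suppose that each risk weight strictly increases with the loss. Any prior $\tilde p$ close to $p$ then gives another commonization, with weights $Z^ip/\tilde p$. We show that for rigid losses this freedom is small on a fine grid.

Call a finite subset of $[0,1]$ a *$\delta$-grid* if every point of $[0,1]$ is within $\delta$ of it. Write $\operatorname{osc}_K$ for the maximum minus the minimum of a function on $K\cap T$.

**Theorem 4.** (Stable recovery). *Let $L$ be a rigid pair of smooth losses on the square, and let $K\subset Q^\circ$ be compact. There are $C,\delta_0>0$, depending only on $L$ and $K$, with the following property.*

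*Let $T_1,T_2$ be $\delta$-grids with $\delta\le\delta_0$, and restrict $L$ to $T$. Suppose that $b$ has a commonization with prior $p$ and weights satisfying*
$$|\log Z^i(t)-\log Z^i(t')|\le\Lambda\,|L^i(t)-L^i(t')|. \tag{7}$$
*Let $\tilde b$ satisfy $|\log(\tilde b_i/b_i)|\le\varepsilon$ for $i=1,2$. Then every commonization of $\tilde b$ satisfies*
$$\operatorname{osc}_K\log\frac{\tilde p}{p}+\sum_{i=1}^2\operatorname{osc}_K\log\frac{\tilde Z^i}{Z^i}\le C(\Lambda\delta+\varepsilon).$$

*Proof.* Enlarge $K$ to contain a closed disc of regular points. Define on $T$
$$H_1=\log\frac{\tilde Z^1}{Z^1},\quad H_2=-\log\frac{\tilde Z^2}{Z^2},\quad H_3=-\log\frac{\tilde\lambda_1}{\lambda_1},\quad H_4=\log\frac{\tilde\lambda_2}{\lambda_2}.$$
By (1),
$$|\log(\tilde p/p)+H_1+H_3|\le\varepsilon,\qquad\Big|\sum_kH_k\Big|\le2\varepsilon.$$
It suffices to bound $\max_k\operatorname{osc}_KH_k$ by a multiple of $\Lambda\delta+\varepsilon$.

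Set $(e_1,e_2,e_3,e_4)=(1,-1,0,0)$. For $k=1,2$, comonotonicity of $\tilde Z^k$ and (7) give
$$e_k\big(\varphi_k(t)-\varphi_k(t')\big)>0\ \Longrightarrow\ H_k(t)\ge H_k(t')-\Lambda|\varphi_k(t)-\varphi_k(t')|. \tag{8}$$

Suppose that no constants work, and take a sequence of counterexamples with $\delta\to0$ and $C\to\infty$. We suppress its index. Divide $H_k,\Lambda,\varepsilon$ by $\max_k\operatorname{osc}_KH_k$. Subtract from each $H_k$ its value at one common grid point of $K$. Then (8) still holds, $|H_k|\le1$ on $K\cap T$, and
$$\delta\to0,\qquad\Lambda\delta\to0,\qquad\max_T\Big|\sum_kH_k\Big|\to0,\qquad\max_k\operatorname{osc}_KH_k=1. \tag{9}$$
The rescaled $\Lambda$ may be unbounded, so (8) alone gives no compactness. Let $M$ be a common Lipschitz constant of the $\varphi_k$ in the maximum norm.

*Step 1: local boundedness.* Let $U_k$ be the set of $a\in J_k$ having a neighborhood $V$ such that $H_k$ is eventually bounded, uniformly along the sequence, on $T\cap\varphi_k^{-1}(V)$.

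We claim that $\varphi_k(t^0)\in U_k$ whenever $t^0$ is regular and $H_k$ is eventually uniformly bounded on a neighborhood $W$ of $t^0$. For $k=3,4$, this holds because $H_k$ depends on one coordinate and $T$ is a product.

For $k=1,2$, the function $\varphi_k$ maps a small disc in $W$ onto a neighborhood of $\varphi_k(t^0)$. Let $t\in T$ have $\varphi_k(t)$ close to $\varphi_k(t^0)$. Choose points of the disc with values $\varphi_k(t)\pm2M\delta$, and round them to the grid. This gives two grid points in $W$ whose values lie strictly on opposite sides of $\varphi_k(t)$, within $3M\delta$. Inequality (8) bounds $H_k(t)$ from both sides, proving the claim.

The disc in $K$ now supplies the first hypothesis of Lemma 3(ii). The bound on $\sum_kH_k$ supplies the second. Hence $U_k=J_k$ for all $k$.

*Step 2: functions of one variable.* Let $\hat t$ be obtained by rounding both coordinates of $t$ to the nearest grid values, with a fixed rule for ties. For $k=3,4$, define $h_k$ by $h_k(\varphi_k(t))=H_k(\hat t)$. For $k=1,2$, let $h_k(a)$ be the value of $H_k$ at a grid point whose $\varphi_k$-value is nearest to $a$, again with a fixed rule. That value is within $M\delta$ of $a$.

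By Step 1, these step functions are eventually uniformly bounded on compact subsets of $J_k$. Put $\tau_k=3Me_k\delta$. For $t$ in any compact subset of $Q^\circ$ and small $\delta$, inequality (8) gives
$$h_k(\varphi_k(t)-\tau_k)-5M\Lambda\delta\le H_k(\hat t)\le h_k(\varphi_k(t)+\tau_k)+5M\Lambda\delta. \tag{10}$$
For $k=3,4$ this holds by definition. Summing and using (9), we get, uniformly on such compact sets,
$$\sum_kh_k(\varphi_k-\tau_k)\le o(1),\qquad\sum_kh_k(\varphi_k+\tau_k)\ge-o(1). \tag{11}$$

*Step 3: compactness.* Fix $k$ and $a^0\in J_k$, and take the operators $S_l$ from (4). Their kernels are smooth. Thus the functions $g=-\sum_{l\ne k}S_lh_l$ are uniformly bounded and uniformly Lipschitz near $a^0$. For the same reason, shifting the argument of $h_l$ by $\pm\tau_l$ changes $S_lh_l$ by $O(\delta)$. Averaging (11) against $\chi$ gives
$$h_k(a-\tau_k)\le g(a)+o(1),\qquad h_k(a+\tau_k)\ge g(a)-o(1).$$
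Hence $h_k-g\to0$ uniformly on a smaller neighborhood of $a^0$.

By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence every $h_k$ converges locally uniformly to a continuous function $\bar h_k$. By (11), $\sum_k\bar h_k(\varphi_k)=0$ on $Q^\circ$. Lemma 4 makes this a relation, so each $\bar h_k$ is constant by rigidity. Applying (10) at the grid points of $K$ gives $\operatorname{osc}_KH_k\to0$ for all $k$. This contradicts (9). ∎

In particular, the two priors conditioned on $K$ agree within a factor $\exp(C(\Lambda\delta+\varepsilon))$. The case $\Lambda=0$ is also informative. If the log beliefs are within $\varepsilon$ of Harsanyi-consistent ones, then the log risk weights of every commonization vary by at most $C\varepsilon$ on $K$. With rigid losses and a fine grid, any variation of the risk weights on $K$ must appear as inconsistency of beliefs.

### 4.2 Sharpness of the rate

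**Proposition 2.** *Suppose that none of the four first partial derivatives of $L^1,L^2$ vanishes on the closed square, and fix $t^0\in Q$. There is $c>0$ with the following property. For every $\Lambda>0$ and all small $\delta$, some product of $\delta$-grids containing $t^0$ carries two commonizations of the same beliefs, the first satisfying (7), such that*
$$\log(\tilde p/p)=c\Lambda\delta\,\mathbf 1_{\{t^0\}}+\text{constant}.$$

*Proof.* Let the absolute values of the partial derivatives lie in $[m,M]$ with $m>0$. Put $T_1=(t_1^0+\delta\mathbb Z)\cap[0,1]$. For $c\le\min(1,m)$, call $y$ *bad* if $|L^i(x,y)-L^i(t^0)|<c\delta$ for some $i$ and some $x\in T_1$.

Consider an interval of $y$-values of length $\delta$. For each $i$, at most $2(M+1)/m+1$ values of $x$ contribute bad points to it. Each contributes a set of length at most $2c\delta/m$. For small $c$, independent of $\delta$, the interval therefore contains a point that is not bad.

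Form a $\delta$-grid $T_2$ from such points together with $t_2^0$. Then $|L^i(t)-L^i(t^0)|\ge c\delta$ for both players and every grid point $t\ne t^0$.

Take any prior $p$, put $Z^i\propto e^{\Lambda L^i}$, and define beliefs by (1). Multiply $p(t^0)$ by $e^{c\Lambda\delta}$ and divide both $Z^i(t^0)$ by the same factor. This preserves the products $pZ^i$ and comonotonicity. After normalization, Lemma 2 gives the second commonization. ∎

The hypothesis defines a nonempty open set of losses. By Theorem 3, this set contains rigid losses, so the order $\Lambda\delta$ in Theorem 4 cannot be improved.

## 5 Numerical examples

**A bet.** Let $T_1=T_2=\{G,H\}$. Player 1 loses one unit if the types agree, and player 2 loses one unit if they differ. Put
$$O_i=\frac{b_i(GG)\,b_i(HH)}{b_i(GH)\,b_i(HG)}.$$
In the order $GG,GH,HG,HH$, the signed measures of Theorem 1 are $m_1=-m_2=\theta(1,-1,-1,1)$ with $\theta\ge0$. A commonization exists exactly when $O_1\ge O_2$.

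If every type expects to lose with probability $2/3$, then $O_1=4$ and $O_2=1/4$. The uniform prior commonizes these beliefs, with $\rho^1=\rho^2=\frac23\mathbb E+\frac13\mathrm{AV@R}_{1/2}$.

If every type expects to lose with probability $1/3$, there is no commonization. Separate law-invariant interim risk measures do not help, because each dominates the conditional mean. They would give $1=\mathbb E[L^1+L^2]\le2/3$. Thus Theorem 5 of [12] does not extend to risk measures in the sense of Section 2.1.

**Three free parameters.** The losses $L^1=t_1+t_2$ and $L^2=t_1-t_2$ are in general position. They satisfy
$$L^1-t_1-t_2=0,\qquad L^2-t_1+t_2=0,\qquad (L^1)^2+(L^2)^2-2t_1^2-2t_2^2=0,$$
so their rank is three. Take the uniform prior and $Z^i\propto e^{L^i}$. By the proof of Theorem 2, the resulting beliefs are also commonized by
$$p_\theta\propto\exp\big(\theta_1t_1+\theta_2t_2+\theta_3(t_2^2+2t_1t_2-t_1^2)\big)$$
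for all small $\theta$. No prior outside this exponential family commonizes them.

**Quadratic losses.** If both losses are quadratic polynomials, some nontrivial linear combination of them has no $t_1t_2$ term. They are therefore never rigid. Linear equilibria of two-player linear-quadratic games with scalar types belong to the exceptional case.

## 6 Concluding remarks

With a continuum of types and generic smooth losses, the common prior assumption remains testable when players have arbitrary law-invariant coherent risk measures ex ante. When a commonization exists, the interim beliefs and losses determine the prior and the risk weights, and hence the weight $Z^i(t_i)$ that governs each type's revision. For two players with scalar types and Lipschitz log risk weights, the recovery is stable in the interior of finite grids.

The results use the full risk-adjusted beliefs, as revealed by bets, and do not assert recovery from equilibrium actions alone. They require positive beliefs, which admits mixtures of the mean and AV@R but excludes pure AV@R at a positive level when losses have continuous distributions. Zero-sum and common-interest losses are not in general position. It remains open whether comparable recovery results hold for players who do not revise, and instead apply one fixed risk measure to every conditional distribution.
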